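# A Uniform Kadison–Singer Theorem: Row Sketches for Filtered Sliding Windows and Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix sketch over sliding windows must approximate the covariance of a set of rows that is chosen at query time. For normalized streams and sketches that may mix rows, Yin et al. showed that this freedom has no asymptotic cost. We study the same question for sketches made of input rows, with spectral error, and for arbitrary families of queries.

Let $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\sum_i v_iv_i^\top\preceq I$ and $\|v_i\|^2\le\delta\le 1/2$. Let $\mathcal F$ be a family of subsets of $[n]$ with VC dimension at most $k$, where $k\ge1$. We prove that one choice of signs gives
$$\max_{S\in\mathcal F}\Big\|\sum_{i\in S}s_iv_iv_i^\top\Big\|=O\big(\sqrt{k\delta}\,\log^{3/2}(1/\delta)\big).$$
The bound does not depend on $n$, $d$ or $|\mathcal F|$. For $k\delta\le1$ it is optimal up to a factor $O(\log^2(1/\delta))$, and no such bound holds without finite VC dimension. As a consequence, every matrix $A$ has $O(kd\,\varepsilon^{-2}\log^3(2k/\varepsilon))$ reweighted rows that preserve the covariance of every set in $\mathcal F$ up to $\pm\varepsilon A^\top A$.

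These are existence theorems: we do not give an efficient or one-pass algorithm. The proof uses layered dump thresholds, precision sampling and hashing, with no interlacing polynomials or barrier functions.

## 1 Introduction

**Table 1.** Bounds on $\max_{S\in\mathcal F}\|\sum_{i\in S}s_iv_iv_i^\top\|$ when $\sum_i v_iv_i^\top\preceq I$ and $\|v_i\|^2\le\delta$.

| Method | Query family | Bound |
|---|---|---|
| Interlacing polynomials [2, 3] | one set | $O(\sqrt\delta)$ |
| Random signs [4] | VC dimension $k$ | $O(\sqrt{\delta(k\log n+\log d)})$ |
| Higher-rank signing [5], applied to a direct sum | VC dimension $k$ | $O(\sqrt{k\delta\log n})$ |
| **This paper** | VC dimension $k$ | $O(\sqrt{k\delta}\,\log^{3/2}(1/\delta))$ |
| Lower bound (this paper, $k\delta\le1$) | VC dimension $k$ | $\Omega(\sqrt{k\delta/\log(1/\delta)})$ |

Queries on a stream of vectors seldom concern the whole stream. They ask about the last hour, or about the records from the last hour that lie in a given region. Yin et al. [1] treated the first kind. Their DS-FD algorithm dumps heavy directions from a Frequent Directions sketch as timestamped snapshots. On normalized sequence-based windows it achieves error $\varepsilon\|A_W\|_F^2$ in $O(d/\varepsilon)$ space, as Frequent Directions does on a full stream.

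A snapshot mixes many records, so it cannot be filtered by their other attributes. A sample of actual rows can be, and two classical theories describe how small a sample may be.

- *Many queries, one dimension.* A family of VC dimension $k$ has an $\varepsilon$-approximation of size $O(k/\varepsilon^2)$, however many points there are [6, 7].
- *One query, many dimensions.* A matrix has a spectral approximation with $O(d/\varepsilon^2)$ reweighted rows [8]. The solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [2] shows more: rows of small leverage can be split into two halves that both represent the whole.

Kadison–Singer has recently received algorithmic and other new proofs [9, 10, 11]. The closest result to ours is Kathuria's theorem [5], which signs positive semidefinite matrices of rank $r$ at an extra cost of $\sqrt{\log 2r}$. With one diagonal block per query it gives the third row of Table 1. For prefixes, and with freely chosen weights, Cohen, Musco and Pachocki [12] avoid the logarithm of matrix concentration. A length-independent prefix theorem for vectors appears in [13].

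**Motivations.** For a general VC class, the earlier bounds known to us grow with the size of the data. At fixed $\delta$ they become trivial as $n$ and $d$ grow, even when the queries are halfplanes in a two-dimensional attribute. This suggests a question: **can one split of the rows represent every query in a VC class, with an error that depends on neither the dimension nor the number of rows?**

### 1.1 Our Contributions

We answer the question positively. For $x\in\mathbb R^n$ and $S\subseteq[n]$, write
$$D_S(x)=\sum_{i\in S}x_iv_iv_i^\top,\qquad C_S=\sum_{i\in S}v_iv_i^\top .$$
The notation $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$.

**Theorem 1.1 (Uniform Kadison–Singer).** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$, $0<\theta\le1$ and $k\ge1$. Suppose that $C_{[n]}\preceq I$, that $\|v_i\|^2\le\delta$ for all $i$, and that $\mathcal F$ has VC dimension at most $k$. Then some $s\in\{\pm1\}^n$ satisfies*
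$$\pm D_S(s)\ \preceq\ C\sqrt{k\delta/\theta}\;\ln^{3/2}(1/\delta)\,\big(C_S+\theta I\big)\qquad\text{for all }S\in\mathcal F .$$

The bound in the abstract is the case $\theta=1$. A smaller $\theta$ gives relative error on smaller sets.

- **A dimension-free bound for every VC class.** Up to the factor $\log^{3/2}(1/\delta)$, Theorem 1.1 contains both the Kadison–Singer bound and the $\varepsilon$-approximation theorem. It improves on the third row of Table 1 once $\log n\gg\log^3(1/\delta)$.
- **Row sketches.** We obtain samples of size linear in $d$, or in the stable rank, that serve every query. We also split a stream of any length into substreams that each represent every filtered window (Section 4).
- **A nearly matching lower bound.** The dependence on $k$ and $\delta$ is optimal up to logarithms of $1/\delta$, and finite VC dimension is necessary (Section 5).

## 2 Preliminaries

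### 2.1 Problem Definition

Norms are Euclidean for vectors and spectral for matrices unless marked otherwise. Constants in $O(\cdot)$ are absolute. A family $\mathcal F$ *shatters* a set $X$ if every subset of $X$ equals $S\cap X$ for some $S\in\mathcal F$. Its *VC dimension* is the largest size of a shattered set. Time intervals have bounded VC dimension. So do boxes, balls and halfspaces in a fixed number of attributes, and intersections of a fixed number of these.

**Problem 1 (Uniform splitting).** Given the vectors and the family $\mathcal F$, find signs $s$ that make $D_S(s)$ small for every $S\in\mathcal F$.

The sign classes $T_\pm$ satisfy $2C_{S\cap T_\pm}-C_S=\pm D_S(s)$. Either class, with weights doubled, is therefore a sketch for all queries.

### 2.2 Tools

**Covering (Haussler [14]).** Let $\mathcal F$ have VC dimension at most $k$, let $\mu$ be a probability measure on $[n]$, and let $0<\rho\le1$. Some subfamily of size at most $e(k+1)(2e/\rho)^k$ contains, for each $S\in\mathcal F$, a set $S'$ with $\mu(S\triangle S')\le\rho$.

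**Entropy.** We write $\mathrm{Ent}$ for entropy and $\mathrm I$ for mutual information, both in nats, and $\mathrm{TV}$ for total variation distance. By Pinsker's inequality, a joint law is within distance $\sqrt{\mathrm I/2}$ of the product of its marginals. A nonnegative integer variable of mean $a$ has entropy at most $\psi(a)=(1+a)\ln(1+a)-a\ln a$. The function $\psi$ is increasing and concave, and tends to $0$ as $a\to0$.

**Signs from shift invariance.** For a finitely supported law $P$, let $P+u$ be its translate by $u$.

**Lemma 2.1.** *If $\mathrm{TV}(P,P+6u_i)\le1/3$ for $i=1,\dots,n$, then for some signs the point $\operatorname{mean}(P)+\sum_is_iu_i$ lies in the convex hull of the support of $P$.*

This lemma and its proof are not ours. We recall them from the elementary proof of the Komlós conjecture by Karingula and Lovett [15], which builds on Guo, Fang and Lu [16]. Appendix A.1 gives the proof in full.

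## 3 Our Method

Theorem 1.1 is trivial for large $C$ if $\delta>1/8$ or $\theta<\delta$, because $\pm D_S(s)\preceq C_S$. We may also add short vectors that belong to no query. So we assume in this section and its proofs that
$$C_{[n]}=I,\qquad \delta\le1/8,\qquad \delta\le\theta\le1 .$$
Put $\Lambda=\ln(1/\delta)$ and $\gamma=\sqrt{k\delta/\theta}\,\Lambda^{3/2}$.

### 3.1 High-Level Ideas

We turn the static problem into a stream with expirations. Each row begins with one live *copy*. A *refresh sequence* $\ell\in[n]^n$ describes $n$ steps. At step $\tau$, the live copy of row $\ell_\tau$ expires and a new one replaces it.

There are $m=2n$ copies, numbered in order of birth. Let $i(t)$ be the row of copy $t$, and let $W_\tau$ be the set of copies that are live after step $\tau$. Define $L_{\tau,S}:\mathbb R^d\to\mathbb R^m$ by
$$(L_{\tau,S}z)_t=\mathbf 1[t\in W_\tau,\ i(t)\in S]\ \langle v_{i(t)},z\rangle .$$
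This map has norm at most $1$.

A *test* is a triple $c=(\tau,S,z_c)$ with $\tau\in[n]$, $S\in\mathcal F$ and $\|z_c\|=1$. Put $L_c=L_{\tau,S}$, and let $y^c$ be the entrywise square of $L_cz_c$. The set of *profiles* is
$$\mathcal Y=\Big\{y=\sum_c\pi_cy^c\ :\ \pi\ge0\text{ finitely supported},\ \ \sum_c\pi_c\le m/\theta,\ \ \|y\|^2\le m\Big\}.$$

The proof has three steps.

1. Every profile has a short randomized description.
2. Hence a random vector correlates weakly with all profiles.
3. For a random refresh sequence, duality and an entropy argument then produce the law required by Lemma 2.1.

The first step is the main difficulty. Naming one row or one query costs about $\log n$ bits, which we cannot afford. We therefore hash many tests into shared buckets and send an *unordered* list of their snapshots.

Several ingredients come from earlier work. Compression was used for matrix discrepancy by Hopkins, Raghavendra and Shetty [17]. Approximating squares scale by scale appears in Haviv and Regev [18], following Bourgain. Our dump procedure is matching pursuit [19], run with doubling thresholds like those of [1]. We also use precision sampling [20], CountSketch [21] and the debiasing of Rhee and Glynn [22]. The third step is a discrete relative of the link between survival probabilities and Dirichlet eigenfunctions, which, as we recall, also underlies [13].

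### 3.2 Algorithm Description

Fix the refresh sequence. The procedures below are devices of the proof.

**Algorithm 1: Dump$(z)$.** Process the levels $w\in\mathbb Z$ in decreasing order, starting from a level with $2^w\ge\|z\|$. At level $w$, while some $i$ has $|\langle v_i,z\rangle|>2^w$:

1. Take the least such $i$.
2. Subtract the *snapshot* $\operatorname{sign}(\langle v_i,z\rangle)\,(2^w/\delta)\,v_i$ from $z$.

Let $K_w(z)$ be the number of snapshots at level $w$, and let $z_w$ be their sum.

**Items.** Given $y=\sum_c\pi_cy^c\in\mathcal Y$, draw for each $c$ an independent Poisson process on $(\delta,\infty)$ with intensity $2\pi_cr^{-3}dr$. Each point $r$ is an *item*, with vector $u=rL_cz_c$. There are finitely many items.

For $a>0$, the number of items with $|u(t)|>a$ is Poisson with mean at most $y_t/a^2$, with equality if $a\ge\delta$. Define
$$\phi(a)=2\min\{1,(|a|-1)_+\},\qquad Y_t=\sum_u\phi(u(t)),\qquad Y'_t=\min\{Y_t,1/\delta\}.$$
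Then $\mathbb EY_t=\int_1^22y_ta^{-2}da=y_t$.

Let $N_t$ count the items with $|u(t)|>1/2$. We have $Y_t\le2N_t$ and $\|y\|_1\le m$, so
$$\mathbb E\sum_tN_t^2\le20m,\qquad \mathbb E\|Y'\|^2\le80m,\qquad \mathbb E\|Y-Y'\|_1\le\delta\,\mathbb E\|Y\|^2\le80\delta m.\tag{1}$$

For each item we run Dump$(rz_c)$. Let $K_{u,w}$ be its number of snapshots at level $w$, and put $h_{u,w}=L_c(rz_c)_w$.

**Lemma 3.1.** *For every level $w$ and item $u$, we have $\|u-\sum_{w'\ge w}h_{u,w'}\|_\infty\le2^w$. Moreover,*
$$\mathbb E\sum_uK_{u,w}\le2\cdot4^{-w}\delta m/\theta,\qquad \mathbb E\sum_u\|h_{u,w}\|^2\le6m/\theta .$$

Each $h_{u,w}$ is $2^w/\delta$ times a signed sum of *atoms*, which are vectors of the form $L_{\tau,S}v_i$ with $S\in\mathcal F$. Atoms have short unbiased estimates.

**Lemma 3.2.** *There are sets $\mathcal D_q$, for $q\ge1$, of size at most $m2^{c_1kq}$, where $c_1$ is absolute, with the following property. Let $\nu$ be random with $\Pr[\nu=j]=2^{-j}$ for $j\ge1$. For each atom $\alpha$ and each $q$ there is an estimate $\tilde\alpha$ with*
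$$\mathbb E\tilde\alpha=\alpha,\qquad \mathbb E\|\tilde\alpha-\alpha\|^2\le4\cdot4^{-q}\delta,$$
*which can be reconstructed from $q$, $\nu$ and one element of $\mathcal D_{q+\nu}$.*

The encoder takes an integer accuracy parameter $b$ with $3\le b\le\log_2(1/\delta)$. It uses the levels $w=j-b$, where $j\ge0$ is called the *depth*. Put
$$q_j=\lceil5\log_2(1/\delta)\rceil+2j,\qquad \zeta_j=2^{-q_j}.$$
A *bucket* of depth $j$ is a binary string of length $15q_j$. Its children are its extensions of depth $j+1$.

**Algorithm 2: Encode$(b)$.**

1. Give each item $u$ an independent uniform sign $\chi_u$ and an independent uniform infinite binary label. The item lies in the buckets that are prefixes of its label.
2. For each snapshot of depth $j$, independently estimate its atom by Lemma 3.2 with $q=q_j$.
3. For each such snapshot, form a *symbol*. It records $j$, the item's bucket of depth $j$, the product of $\chi_u$ and the snapshot's sign, the number $\nu$, and the element of $\mathcal D_{q_j+\nu}$.
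4. Output the multiset $M_b$ of all symbols.

Let $\tilde h_{u,j}$ be $h_{u,j-b}$ with its atoms replaced by their estimates. For every bucket $\sigma$ of depth $j$, the message determines $U_\sigma=\sum_{u\in\sigma}\chi_u\tilde h_{u,j}$.

**Algorithm 3: Decode$(M_b)$.** For each coordinate $t$:

1. Set $V_\sigma=0$ for all buckets deeper than the deepest symbol.
2. In decreasing order of depth $j$, set
$$V_\sigma=U_\sigma(t)+\sum_{\sigma'\text{ child of }\sigma}V_{\sigma'}\,\mathbf 1\big[|V_{\sigma'}|>2\zeta_j\big].$$
3. Output $\xi^b_t=\min\{1/\delta,\ \sum_{\sigma\text{ of depth }0}\phi(V_\sigma)\}$.

Deeper snapshots are geometrically rarer, so they can carry longer labels. The threshold in step 2 stops noise from accumulating over the unbounded number of depths.

### 3.3 Analysis

**Lemma 3.3 (Compression).** *For each $b$ there is a function $\operatorname{len}$ on messages, independent of $y$, with $\sum_Me^{-\operatorname{len}(M)}\le1$. For every $y\in\mathcal Y$,*
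$$\mathbb E\operatorname{len}(M_b)=O(4^bk\delta\Lambda m/\theta),\qquad \mathbb E\|\xi^b-Y'\|^2=O(4^{-b}m).$$

**Proposition 3.4 (Width).** *Let $g\in[-1,1]^m$ have independent, finitely supported coordinates of mean zero. For every refresh sequence,*
$$\mathbb E\sup_{y\in\mathcal Y}\langle g,y\rangle=O(\gamma m).$$

Consider the convex cone
$$\mathcal K=\big\{(x,\Delta)\in\mathbb R^n\times\mathbb R^n_{\ge0}:\ \pm D_S(x)\preceq D_S(\Delta)+\theta D_{[n]}(\Delta)\ \text{ for all }S\in\mathcal F\big\}.$$

**Proposition 3.5 (A nearly invariant law).** *There is a finitely supported law $P$ on $\mathcal K$ such that $\mathbb Ex=0$ and, for every $i$,*
$$\mathbb E\Delta_i=O(\gamma),\qquad \mathrm{TV}\big(P,P+6(e_i,0)\big)\le1/3 .$$

Appendices A.2–A.6 prove Lemmas 3.1–3.3 and both propositions.

*Proof of Theorem 1.1.* Apply Lemma 2.1 to this law with $u_i=(e_i,0)$. It gives signs with $(s,\mathbb E\Delta)\in\mathcal K$. Every coordinate of $\mathbb E\Delta$ is $O(\gamma)$, so $\pm D_S(s)\preceq O(\gamma)(C_S+\theta I)$ for all $S\in\mathcal F$. ∎

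## 4 Row Sketches and Window Models

For $0<\varepsilon\le1/2$ and $0<\theta\le1$, put
$$\delta_*=\frac{c\,\theta\varepsilon^2}{k\ln^3(2k/(\theta\varepsilon))},$$
where $c$ is a sufficiently small absolute constant.

**Corollary 4.1 (Many parts).** *Assume the hypotheses of Theorem 1.1, and let $p$ be a power of two with $p\delta\le\delta_*$. Then $[n]$ has a partition into $p$ parts such that every part $T$ and every $S\in\mathcal F$ satisfy*
$$\pm(pC_{S\cap T}-C_S)\preceq\varepsilon(C_S+\theta I).$$

*Proof.* Add $[n]$ to $\mathcal F$, which raises the VC dimension by at most one. We halve repeatedly. Suppose that after $j$ rounds a part $T$ satisfies the inequality with $2^j$ in place of $p$. Then $2^jC_{S\cap T}\preceq2C_S+\theta I$ and $2^jC_T\preceq3I$.

Apply Theorem 1.1 to the vectors $(2^j/3)^{1/2}v_i$, $i\in T$, with the norm bound $\delta_j=2^j\delta_*/p$. Writing $\gamma_j=C\sqrt{(k+1)\delta_j/\theta}\,\ln^{3/2}(1/\delta_j)$, we get
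$$\pm2^jD_{S\cap T}(s)\preceq\gamma_j(2^jC_{S\cap T}+3\theta I)\preceq4\gamma_j(C_S+\theta I).$$
This bounds the error added by the round. The $\delta_j$ form a geometric sequence, so
$$\sum_j4\gamma_j=O\big(\sqrt{k\delta_*/\theta}\,\ln^{3/2}(1/\delta_*)\big)\le\varepsilon$$
for small $c$. This closes the induction. ∎

For a matrix $A$ with rows $a_i^\top$, let $A_S$ consist of the rows in $S$.

**Corollary 4.2 (Linear-size sketches).** *Let $H\succ0$ satisfy $H\succeq A^\top A$, and put $\rho=\operatorname{tr}(AH^{-1}A^\top)$. If $\mathcal F$ has VC dimension at most $k$, there are weights $w_i\ge0$, at most $2\rho/\delta_*$ of them nonzero, such that*
$$\pm\Big(\sum_{i\in S}w_ia_ia_i^\top-A_S^\top A_S\Big)\preceq\varepsilon\big(A_S^\top A_S+\theta H\big)\qquad\text{for all }S\in\mathcal F .$$

*Proof.* Discard zero rows and put $v_i=H^{-1/2}a_i$. Choose a power of two $p$ so large that $\delta=\delta_*/p$ is at most $\min_i\|v_i\|^2$. Replace $v_i$ by $n_i=\lceil\|v_i\|^2/\delta\rceil$ duplicates of $v_i/\sqrt{n_i}$. This preserves the VC dimension and creates at most $2\rho/\delta$ vectors. Take the smallest part in Corollary 4.1. ∎

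Taking $H=A^\top A$ on the row space gives $\rho=\operatorname{rank}A\le d$. Taking $H=\|A\|^2I$ makes $\rho$ the stable rank.

Now give each row a timestamp. Ties and any arrival order are allowed, so both the sequence-based and the time-based model of [1] are included. A *window* is the set of rows in an interval of at most $N$ time units.

**Corollary 4.3 (Filtered windows).** *Consider a finite stream with $\|a_i\|^2\le R$ for every row and $\|A_W\|^2\le\lambda$ for every window. Let $\mathcal P$ be a family of predicates of VC dimension at most $k$. Let $p$ be a power of two with*
$$pR/\lambda\le c'\varepsilon^2/\big(k\ln^3(2k/\varepsilon)\big),$$
*where $c'>0$ is absolute. Then the stream splits into $p$ substreams such that every substream $T$, window $W$ and predicate $Q\in\mathcal P$ satisfy*
$$\big\|\,p\,A_{T\cap W\cap Q}^\top A_{T\cap W\cap Q}-A_{W\cap Q}^\top A_{W\cap Q}\big\|\le\varepsilon\lambda .$$

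*Proof.* By the Sauer–Shelah lemma, the sets $W\cap Q$ have at most $(s+1)^2(es/k)^k$ traces on any $s\ge k$ rows. Their VC dimension is therefore $O(k)$. Cut time into blocks of $N$ units. In each block apply Corollary 4.1 to $a_i/\sqrt\lambda$, with $\theta=1$ and error $\varepsilon/4$. Form each substream from one part per block. A window meets at most two blocks, and each contributes error at most $\varepsilon\lambda/2$. ∎

In the normalized sequence-based model, keep the smallest part of each block. This leaves $O\big((N/\lambda)\,k\varepsilon^{-2}\log^3(2k/\varepsilon)\big)$ equally weighted rows per window, however long the stream is.

## 5 Lower Bound

**Theorem 5.1.** *Let $n\ge2$ be a power of two, $\delta=1/n$ and $1\le k\le n$. There is an instance satisfying the hypotheses of Theorem 1.1 in which every signing has*
$$\max_{S\in\mathcal F}\|D_S(s)\|\ge\frac18\sqrt{\frac{k\delta}{\log_2(2/\delta)}} .$$
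*Moreover, for any family that shatters $n$ points, there are vectors with $\sum_iv_iv_i^\top\preceq I$ and $\|v_i\|^2\le1/n$ for which every signing has discrepancy at least $1/2$.*

*Proof.* Suppose first that $k<\log_2(2n)$. Take $\mathcal F=\{[n]\}$ and $v_i=\sqrt{\delta/2}\,(e_0+e_i)$. Then $\|C_{[n]}\|=\delta(n+1)/2\le1$, while $\|D_{[n]}(s)e_0\|\ge\sqrt\delta/2$.

Otherwise let $b$ be the largest power of two not exceeding $k/\log_2(2n)$. Take $d=1$ and $v_i=\sqrt\delta$. Divide $[n]$ into $b$ blocks and identify each with a vector space over $\mathbb F_2$ of size $n/b$. Let $\mathcal F$ consist of the sets that meet every block in the zero set of an affine function. Then $|\mathcal F|\le(2n)^b\le2^k$, so the VC dimension is at most $k$.

By Parseval's identity, each block has a character whose inner product with $s$ is at least $\sqrt{n/b}$ in absolute value. One of its two level sets has signed sum at least $\sqrt{n/b}/2$ in absolute value. At least half of these sums have the same sign. Use their sets, and use the empty set in the other blocks. The discrepancy is at least $\sqrt{b\delta}/4$, which proves the first claim.

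For the second claim, put $v_i=n^{-1/2}$ on the shattered set and $v_i=0$ elsewhere. Some query selects exactly the larger sign class of the shattered set. ∎

## 6 Conclusion

A query class admits splits whose error tends to zero with $\delta$, uniformly in $n$ and $d$, exactly when its VC dimension is finite. Windows with geometric filters are one example.

Two problems remain open. The first is to remove the factor $\log^{3/2}(1/\delta)$, which is known to be unnecessary for a single set. The second is to find the signs efficiently, ideally in one pass with small memory.

## References

[1] H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, Z. Huang, F. Li. Optimal matrix sketching over sliding windows. PVLDB 17(9), 2024.

[2] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. Ann. of Math., 2015.

[3] R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. arXiv:1901.06731.

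[4] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[5] T. Kathuria. A walk from free probability to matrix discrepancy III: Higher rank Kadison–Singer and spectrally thin trees. arXiv:2609.21279.

[6] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[7] M. Talagrand. Sharper bounds for Gaussian and empirical processes. Ann. Probab., 1994.

[8] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[9] E. Ezeunala, H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.

[10] T. Kathuria. A walk from free probability to matrix discrepancy II. arXiv:2609.18913.

[11] E. Akbas, S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.

[12] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.

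[13] OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, 2026.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[15] Karingula, Lovett. An elementary proof of the Komlós conjecture. Preprint, 2026 (cited from memory).

[16] Guo, Fang, Lu. Vector balancing via directional total variation. Preprint, 2026 (cited from memory).

[17] S. Hopkins, P. Raghavendra, A. Shetty. Matrix discrepancy from quantum communication. STOC, 2022.

[18] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.

[19] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process., 1993.

[20] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[21] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

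[22] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

## A Appendix

### A.1 Proof of Lemma 2.1

We induct on $n$, in all dimensions at once. The case $n=0$ is clear. Put $u=3u_n$ and define a law with one more coordinate:
$$P'(z,0)=\tfrac12\max\{P(z+u),P(z-u)\},\qquad P'(z,1)=\tfrac12\min\{P(z+u),P(z-u)\}.$$
Its mean is $(\operatorname{mean}(P),\beta)$, where $\beta=\frac12(1-\mathrm{TV}(P,P+2u))\ge1/3$.

Sorting two pairs of numbers does not increase their $\ell_1$ distance. Hence $P'$ satisfies the hypothesis for the vectors $(u_i,0)$, $i<n$. By induction, some law on the support of $P'$ has mean $(z^*,\beta)$, where $z^*=\operatorname{mean}(P)+\sum_{i<n}s_iu_i$.

In this law, replace each point $(z,0)$ by one of $z\pm u$ that lies in the support of $P$. Replace each point $(z,1)$ by $z+\kappa u$, for a common $\kappa\in[-1,1]$. These last points lie in the convex hull, because both $z+u$ and $z-u$ are in the support.

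The new mean is $z^*+(a+\kappa\beta)u$, where $|a|\le1-\beta\le2/3$. Since $\beta\ge1/3$, we can choose $\kappa$ so that $a+\kappa\beta$ is $1/3$ or $-1/3$. ∎

### A.2 Proof of Lemma 3.1

A snapshot at level $w$ lowers $\|z\|^2$ by at least $2\cdot4^w/\delta-4^w/\delta$. Thus every level terminates, and
$$\sum_w4^wK_w(z)\le\delta\|z\|^2.\tag{2}$$
After level $w$, the remainder has inner product at most $2^w$ in absolute value with each $v_i$. This proves the first claim.

The vector $z_w$ is the difference of two consecutive remainders, so $|\langle v_i,z_w\rangle|\le3\cdot2^w$ for all $i$. Expanding one factor of $\langle z_w,z_w\rangle$ into snapshots gives
$$\|z_w\|^2\le3\cdot4^wK_w(z)/\delta.\tag{3}$$

The procedure satisfies $K_{w+1}(2z)=K_w(z)$. For a unit vector $z$, substitute $r=2^ja$ with $a\in[1,2)$ and use (2):
$$\int_0^\infty K_w(rz)\frac{2\,dr}{r^3}=4^{-w}\int_1^2\sum_{j\in\mathbb Z}4^{w-j}K_{w-j}(az)\frac{2\,da}{a^3}\le2\ln2\cdot4^{-w}\delta .$$
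Multiplying by $\sum_c\pi_c\le m/\theta$ gives the first expectation bound. The second follows from (3) and $\|L_c\|\le1$. ∎

### A.3 Proof of Lemma 3.2

Let $\mu_i(l)=\langle v_i,v_l\rangle^2$. Since $C_{[n]}=I$, every row and column of this array sums to at most $\delta$. Fix $q$ and put $\eta=2^{-q}/3$.

**Queries.** For each $i$, Haussler's theorem gives $2^{O(kq)}$ sets such that every $S\in\mathcal F$ has $\mu_i(S\triangle S')\le\eta^2\delta$ for one of them. Replacing $S$ by $S'$ moves $L_{\tau,S}v_i$ by at most $\eta\sqrt\delta$.

**Times.** For each $i$, group the times $\tau$ by the integer part of $(\eta^2\delta)^{-1}\sum_{\tau'\le\tau}\mu_i(\ell_{\tau'})$. Between two times in one group, the refreshed rows have $\mu_i$-measure at most $\eta^2\delta$. The corresponding atoms therefore differ by at most $\sqrt2\,\eta\sqrt\delta$. The number of groups, summed over $i$, is at most
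$$n+(\eta^2\delta)^{-1}\sum_\tau\sum_i\mu_i(\ell_\tau)\le m/\eta^2 .$$

Combining the two choices gives a set $\mathcal D_q$ of at most $m2^{c_1kq}$ atoms, such that every atom is within $2^{-q}\sqrt\delta$ of one of them.

**The estimate.** There are finitely many atoms, so $\mathcal D_q$ contains all of them for $q$ at least some $q^*$. Put $\alpha_q=\alpha$ for $q\ge q^*$. For smaller $q$, let $\alpha_q$ be the point of $\mathcal D_q$ nearest to $\alpha_{q+1}$, with a fixed rule for ties. Then $\alpha_{q+1}$ determines $\alpha_q$, and $\|\alpha_{q+1}-\alpha_q\|\le2^{-q}\sqrt\delta$. Set
$$\tilde\alpha=\alpha_q+2^\nu(\alpha_{q+\nu}-\alpha_{q+\nu-1}).$$
Its expectation telescopes to $\alpha$. Its variance is at most
$$\mathbb E\|\tilde\alpha-\alpha_q\|^2\le\sum_{j\ge1}2^j4^{-(q+j-1)}\delta=4\cdot4^{-q}\delta .\qquad∎$$

### A.4 Proof of Lemma 3.3

**Length.** There are at most $m2^{(c_1+16)k(q_j+\nu)}$ symbols with given $j$ and $\nu$. Give each of them the weight $\omega=\delta2^{-(c_1+17)k(q_j+\nu)}$. All weights are at most $1/2$, and their total is at most $\delta m$. Define
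$$\operatorname{len}(M)=2\delta m+\sum_{\text{symbols of }M}\ln(1/\omega),$$
counting multiplicities. Summing over finite multisets gives
$$\sum_Me^{-\operatorname{len}(M)}=e^{-2\delta m}\prod_{\text{symbols}}(1-\omega)^{-1}\le1 .$$
By Lemma 3.1 and $\mathbb E\nu=2$,
$$\mathbb E\operatorname{len}(M_b)\le2\delta m+\sum_{j\ge0}2\cdot4^{b-j}\frac{\delta m}{\theta}\,O\big(k(\Lambda+j)\big)=O(4^bk\delta\Lambda m/\theta).$$

**Estimation noise.** Put $\eta=2^{-b}$, so that $\delta\le\eta\le1/8$ and $\zeta_0\le\delta^5$. Define
$$H_{u,j}=\sum_{j'\ge j}\tilde h_{u,j'},\qquad E_{u,j}=\sum_{j'\ge j}(\tilde h_{u,j'}-h_{u,j'-b}).$$
Given the items, the errors of the atom estimates are independent and have mean zero. Lemmas 3.1 and 3.2, together with $\theta\ge\delta$, give
$$\mathbb E\sum_u\|\tilde h_{u,j}-h_{u,j-b}\|^2\le8\zeta_j^2m/\delta .$$
Consequently,
$$\mathbb E\sum_u\|E_{u,j}\|^2\le9\zeta_j^2m/\delta,\qquad \mathbb E\sum_u\|\tilde h_{u,j}\|^2\le7m/\delta.\tag{4}$$

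**Good coordinates.** Fix $t$. Call an item *heavy at depth $j$* if $|\tilde h_{u,j}(t)|>\zeta_j^3$ or $|H_{u,j+1}(t)|>\zeta_j$, and *light* otherwise. Call $t$ *good* if conditions (a)–(d) hold at every depth $j$, and (e) holds.

- **(a)** $\sum_u\tilde h_{u,j}(t)^2\le1/\zeta_j$.
- **(b)** At most $\zeta_j^{-7}$ items are heavy.
- **(c)** No bucket of depth $j$ contains two heavy items.
- **(d)** Every bucket $\sigma$ of depth $j$ has $\big|\sum_{u\in\sigma\text{ light}}\chi_u\tilde h_{u,j}(t)\big|\le\zeta_j$.
- **(e)** Every item has $|H_{u,0}(t)-u(t)|\le2\eta$.

We bound the expected number of coordinates that fail each condition. Write $\zeta=\zeta_j$.

For (a), Markov's inequality and (4) give $O(\zeta m/\delta)$.

For (b), the expected number of pairs $(u,t)$ with $|\tilde h_{u,j}(t)|>\zeta^3$ is at most $7\zeta^{-6}m/\delta$. For the other way of being heavy, choose $w'$ with $2^{w'}=\zeta/4$. By Lemma 3.1,
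$$H_{u,j+1}=u-\sum_{w=w'}^{j-b}h_{u,w}+E_{u,j+1}+(\text{a vector with entries of size at most }\zeta/4).$$
If $|H_{u,j+1}(t)|>\zeta$, one of the first three terms exceeds $\zeta/4$ in absolute value at $t$. The middle sum has $O(\log(1/\zeta))$ terms. Use the Poisson counts for the first term, Lemma 3.1 with Cauchy–Schwarz for the second, and (4) for the third. The expected number of such pairs is at most
$$16\zeta^{-2}\big(\|y\|_1+O(\log^2(1/\zeta))\,m/\delta\big)=O(\zeta^{-6}m/\delta).$$
By Markov's inequality, (b) fails on $O(\zeta m/\delta)$ coordinates in expectation.

For (c) and (d), condition on the items and the atom estimates, and suppose that (a) and (b) hold at $t$. The labels and signs are still uniform and independent, and there are $\zeta^{-15}$ buckets. So (c) fails with probability at most $\zeta^{-14}\zeta^{15}=\zeta$. With $a_u=\tilde h_{u,j}(t)$, we also have
$$\sum_\sigma\mathbb E\Big(\sum_{u\in\sigma\text{ light}}\chi_ua_u\Big)^4\le\sum_{u\text{ light}}a_u^4+3\zeta^{15}\Big(\sum_ua_u^2\Big)^2\le\zeta^5+3\zeta^{13}.$$
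Hence (d) fails with probability at most $2\zeta$.

By Lemma 3.1, (e) can fail only if $|E_{u,0}(t)|>\eta$ for some $u$. By (4), this happens on at most $9\zeta_0^2m/(\delta\eta^2)\le9\zeta_0m/\delta$ coordinates in expectation.

Summing over depths, the expected number of coordinates that are not good is $O(\zeta_0m/\delta)=O(\delta^4m)$.

**Decoding a good coordinate.** For a bucket $\sigma$ of depth $j$, put $\operatorname{val}(\sigma)=\chi_uH_{u,j}(t)$ if $\sigma$ contains an item $u$ that is heavy at depth $j$. Otherwise put $\operatorname{val}(\sigma)=0$. This is well defined by (c). We prove by downward induction that
$$|V_\sigma-\operatorname{val}(\sigma)|\le4\zeta_j.\tag{5}$$
Below the deepest symbol, $V_\sigma$ and $\operatorname{val}(\sigma)$ both vanish.

Assume (5) for the children of $\sigma$, so that their errors are at most $4\zeta_{j+1}=\zeta_j$. A child $\sigma'$ that passes the threshold has $|\operatorname{val}(\sigma')|>\zeta_j$. Its heavy item is then heavy at depth $j$ as well.

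If $\sigma$ has no heavy item, no child passes, and (d) gives (5).

Otherwise let $u$ be its heavy item. By (d), $U_\sigma(t)$ is within $\zeta_j$ of $\chi_u\tilde h_{u,j}(t)$. The only child that can pass is one whose heavy item is $u$. There are two cases.

- If $u$ is heavy at depth $j+1$, that child's contribution is within $3\zeta_j$ of $\chi_uH_{u,j+1}(t)$, whether or not it passes.
- If $u$ is light at depth $j+1$, no child passes, and $|H_{u,j+1}(t)|\le\zeta_{j+1}^3+\zeta_{j+1}\le\zeta_j$.

Both cases give (5).

**Distortion.** Consider depth $0$ at a good coordinate. A bucket without a heavy item has $\phi(V_\sigma)=0$ by (5). A light item has $|u(t)|\le2\eta+2\zeta_0<1$ by (e), so $\phi(u(t))=0$. A heavy item and its bucket satisfy
$$|V_\sigma-\chi_uu(t)|\le2\eta+4\zeta_0\le3\eta<1/2 .$$
The function $\phi$ is even, 2-Lipschitz, and zero on $[-1,1]$. Therefore $|\xi^b_t-Y'_t|\le6\eta N_t$.

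At every other coordinate the error is at most $1/\delta$. By (1),
$$\mathbb E\|\xi^b-Y'\|^2\le720\eta^2m+\delta^{-2}\,O(\delta^4m)=O(\eta^2m).\qquad∎$$

### A.5 Proof of Proposition 3.4

Let $b^*=\lfloor\log_2(1/\delta)\rfloor$. Use the same items for all $b$. Put $\xi^2=0$, represented by a single message of length zero. By (1) and Lemma 3.3, for $3\le b\le b^*$,
$$\mathbb E\|\xi^b-\xi^{b-1}\|^2=O(4^{-b}m),\qquad \|y-\mathbb E\xi^{b^*}\|_1=O(\delta m).$$

Fix $b$ and put $\rho=4^b\sqrt{k\delta\Lambda/\theta}$. For messages $M$ and $M'$ of accuracies $b$ and $b-1$, let $\xi_{M,M'}$ be the difference of their decodings. Define
$$Z_b(g)=\frac1\rho\ln\sum_{M,M'}\exp\Big(\rho\langle g,\xi_{M,M'}\rangle-\frac{\rho^2}2\|\xi_{M,M'}\|^2-\operatorname{len}(M)-\operatorname{len}(M')\Big).$$
This does not depend on $y$. Hoeffding's lemma and $\sum_Me^{-\operatorname{len}(M)}\le1$ give $\mathbb E_ge^{\rho Z_b}\le1$. By Jensen's inequality, $\mathbb E_gZ_b\le0$.

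Fix $g$ and $y$. Bound the sum below by the term that the encoder produces, and average over the encoder's randomness:
$$\langle g,\mathbb E(\xi^b-\xi^{b-1})\rangle\le Z_b(g)+O(\rho4^{-b}m)+O\Big(\frac{4^bk\delta\Lambda m}{\theta\rho}\Big)=Z_b(g)+O\big(m\sqrt{k\delta\Lambda/\theta}\big).$$
Sum over the $O(\Lambda)$ values of $b$, and use $\|g\|_\infty\le1$ for the remaining error. This gives
$$\langle g,y\rangle\le\sum_bZ_b(g)+O(\gamma m)$$
for every $y\in\mathcal Y$. Take the supremum over $y$ and then the expectation over $g$. ∎

### A.6 Proof of Proposition 3.5

**Step 1: Duality.** Fix a refresh sequence. For a test $c=(\tau,S,z_c)$, let $\bar y^c$ be $y^c$ plus $\theta$ times the entrywise square of $L_{\tau,[n]}z_c$. Then $\bar y^c\ge y^c\ge0$ and $\|\bar y^c\|_1\ge\theta$.

For weights $\pi\ge0$, write $y^\pi=\sum_c\pi_cy^c$ and $\bar y^\pi=\sum_c\pi_c\bar y^c$. If $\|\bar y^\pi\|\le\sqrt m$, then $\theta\sum_c\pi_c\le\|\bar y^\pi\|_1\le m$, so $y^\pi\in\mathcal Y$. Put $\Gamma(g)=\sup_{y\in\mathcal Y}\langle g,y\rangle\ge0$. By homogeneity,
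$$\langle g,y^\pi\rangle\le\Gamma(g)\,\|\bar y^\pi\|/\sqrt m\qquad\text{for all }\pi\ge0 .$$

Apply the minimax theorem to each finite set of tests, and then use compactness. We obtain a nonnegative vector of norm at most $\Gamma(g)/\sqrt m$ whose inner product with every $\bar y^c$ is at least $\langle g,y^c\rangle$. Adding these vectors for $g$ and $-g$ gives $\hat\Delta\in\mathbb R^m_{\ge0}$ with
$$|\langle g,y^c\rangle|\le\langle\hat\Delta,\bar y^c\rangle\qquad\text{for every test }c.\tag{6}$$
Fix one such choice for each pair $(\ell,g)$.

Now let $g$ be uniform on $\{-30,\dots,30\}^m$. By Proposition 3.4, there is $\beta=O(\gamma)$, with $\beta>0$, such that $\mathbb E_g\|\hat\Delta\|\le\beta\sqrt m$ for every $\ell$.

**Step 2: Rounding.** Choose an absolute constant $B$ with $4\sqrt{\psi(1/B)}\le0.1$. Put $G_t=\lfloor\hat\Delta_t/(B\beta)\rfloor$, and give copy $t$ the pair
$$\big(g_t,\ B\beta(G_t+1)\big).$$
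The second entry lies between $\hat\Delta_t$ and $\hat\Delta_t+B\beta$. Reading these pairs from the live copies at time $\tau$ gives a state $X_\tau=(x_\tau,\Delta_\tau)$. By (6), $X_\tau\in\mathcal K$ for all $\tau\in[n]$.

Fix any probability vector $w$ on $[n]$. Draw $\ell_1,\dots,\ell_n$ independently from $w$, and independently of $g$. Let $P_w$ be the law of $X_\tau$ for a uniform $\tau\in[n]$. It is finitely supported.

Let $G'$ list the entries of $G$ in order of expiration, followed by the survivors in row order. Both lists have expected sum at most $m/B$. By subadditivity of entropy and concavity of $\psi$,
$$\mathrm{Ent}(G)\le m\psi(1/B),\qquad \mathrm{Ent}(G')\le m\psi(1/B).\tag{7}$$

**Step 3: Reading the stream forward.** Let $f_\tau$ be the $g$-value of the copy born at step $\tau$, and let $x_0$ list the initial $g$-values. The pairs $\iota_\tau=(\ell_\tau,f_\tau)$ and the vector $x_0$ are mutually independent. The chain rule gives
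$$\sum_\tau\mathrm I(\iota_\tau;\,G,x_0,\iota_{<\tau})\le\mathrm{Ent}(G).$$
Let $X^\circ_\tau$ be $X_\tau$ with the $\ell_\tau$-th entry of $x_\tau$ erased. It is a function of $(\ell_\tau,G,x_0,\iota_{<\tau})$. Since $f_\tau$ and $\ell_\tau$ are independent,
$$\sum_\tau\mathrm I(f_\tau;\,\ell_\tau,X^\circ_\tau)\le\mathrm{Ent}(G).\tag{8}$$

**Step 4: Reading it backward.** Let $o_\tau$ be the $g$-value of the copy that expires at step $\tau$. Given $\ell$, the list $(o_1,\dots,o_n,x_n)$ is a permutation of $g$. So the pairs $\iota'_\tau=(\ell_\tau,o_\tau)$ and the final vector $x_n$ are mutually independent.

Undoing the later steps shows that $X_\tau$ is a function of $(G',x_n,\iota'_{>\tau})$. The chain rule in reverse order gives
$$\sum_\tau\mathrm I(\ell_\tau;X_\tau)\le\mathrm{Ent}(G').\tag{9}$$

**Step 5: Shift distances.** Let $Q$ be the law of $(\ell_\tau,X_\tau)$ for uniform $\tau$. Obtain $Q'$ from $Q$ by resampling the $\ell_\tau$-th entry of $x_\tau$ uniformly from $\{-30,\dots,30\}$. Pinsker's inequality, convexity, (7)–(9) and $m=2n$ give
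$$\mathrm{TV}(Q,Q')\le\sqrt{\psi(1/B)},\qquad \mathrm{TV}(Q,w\otimes P_w)\le\sqrt{\psi(1/B)}.$$
The bijection $(i,X)\mapsto(i,X+6(e_i,0))$ moves $Q'$ by exactly $6/61$ in total variation. The triangle inequality now yields
$$\sum_iw_i\,\mathrm{TV}\big(P_w,P_w+6(e_i,0)\big)\le4\sqrt{\psi(1/B)}+6/61\le0.2.\tag{10}$$

**Step 6: The mean of $\Delta$.** Let $\kappa_t$ be $w_{i(t)}$ times the number of times $\tau\in[n]$ at which copy $t$ is live. Given its row, this number is dominated by a geometric variable with parameter $w_{i(t)}$. Hence $\mathbb E\kappa_t^2\le2$. The vector $\kappa$ depends only on $\ell$, so Cauchy–Schwarz gives
$$\sum_iw_i\,\mathbb E_{P_w}\Delta_i\le B\beta+\frac1n\,\mathbb E\langle\kappa,\hat\Delta\rangle\le B\beta+\frac{\sqrt{2m}\cdot\beta\sqrt m}{n}\le(B+3)\beta.\tag{11}$$

**Step 7: From averages to every coordinate.** On finitely supported laws on $\mathcal K$, define the convex functions
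$$F_i(P)=\mathrm{TV}\big(P,P+6(e_i,0)\big)+\frac{\mathbb E_P\Delta_i}{10(B+3)\beta}.$$
By (10) and (11), every probability vector $w$ has a law with $\sum_iw_iF_i(P)\le0.3$.

Suppose that no law had $F_i(P)<1/3$ for all $i$. Then the convex set of vectors that dominate some $(F_i(P))_i$ would be disjoint from the open orthant $\{z:z_i<1/3\text{ for all }i\}$. A separating hyperplane would give a probability vector $w$ with $\sum_iw_iF_i(P)\ge1/3$ for all $P$, a contradiction. So some law $P$ has $F_i(P)<1/3$ for every $i$.

Finally, average $P$ with its image under $(x,\Delta)\mapsto(-x,\Delta)$. The support stays in $\mathcal K$, no $F_i$ increases, and $\mathbb Ex=0$. Moreover $\mathbb E\Delta_i\le4(B+3)\beta=O(\gamma)$ for every $i$. ∎
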